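# To Sense or Not To Sense: A Topology Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest sensing time at which Carrier Sense Multiple Access (CSMA) has a lower minimum mean queueing delay than Aloha is known for a single cell, where all nodes hear each other. This paper studies how that sensing bound depends on the topology, for conflict graphs with constant backoff and no hidden nodes. In the decoupled (fixed-point) model used for the single cell, it is shown that if every node has fewer than $n$ neighbors, then no node has a larger delay than in a cell of $n$ nodes. For connection-free access in this model, the single cell therefore has the smallest delay-optimal and throughput-optimal sensing bounds among all regular graphs of the same degree. On irregular graphs both bounds can be arbitrarily small. Two comparisons are also proved for the exact connection-free queueing network on regular graphs as $n\to\infty$. If the sensing time is at most $1/6$ of the Aloha slot, sensing reduces the minimum mean delay at every load below Aloha's capacity. If the network has $O(n)$ nodes, sensing raises the stable throughput whenever this ratio is below $e^{1/e}-1$, and that constant is best possible.

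## I. Introduction

Machine-type devices send short packets and often need them delivered quickly. For such packets, listening to the channel can take nearly as long as transmitting, so the choice between Aloha and CSMA depends on the sensing time. The largest sensing time at which CSMA has the higher maximum throughput was found in [1]–[3]. Zhao and Dai [4] introduced its counterpart for the minimum mean queueing delay, the delay-optimal sensing bound, and used it to recommend sensing for small data transmission in 5G.

These bounds concern one collision domain. In a larger deployment, each node competes only with those around it. This permits spatial reuse, but it also creates a new cost of sensing. Neighbors that cannot hear each other may overlap their transmissions and keep the node between them silent for long periods. It is thus unclear whether a sensing time that pays off in one cell still pays off in a network. This paper asks: *which topology is the least favorable to sensing?*

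### A. Analysis of Random Access on Conflict Graphs

*1) Saturated Networks:* Jiang and Walrand [5] obtained a product-form distribution for slotted CSMA with collisions on any conflict graph. Sun, Lin and Zhou [6] recently treated networks whose sensing and interference graphs differ. Both give the throughput of a specified graph.

Comparisons across graphs have been made in combinatorics. For the hard-core model, which describes CSMA with zero sensing time, the complete graph minimizes the mean occupancy for a given maximum degree [7]. This follows from a local occupancy inequality; see [8]. Cohen, Perkins and Tetali [9] showed that the complete graph maximizes the occupancy of the Widom–Rowlinson model among regular graphs. That model describes CSMA when sensing takes as long as a packet, but its occupancy counts successes and collisions together.

*2) Buffered Networks:* Without collisions, maximal scheduling is stable when the load in each neighborhood is below one, and quadratic Lyapunov functions bound its delay [10], [11]. Shneer and Stolyar [12] proved stability conditions for a collision-free protocol on lines and circles. Bordenave, McDonald and Proutiere [13] analyzed large buffered Aloha networks by mean-field methods. These results do not compare Aloha with CSMA at a positive sensing time.

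### B. Our Contributions

The main tool is an inequality that links the success rate of a node to that of its neighborhood (Theorem 1). It holds on every graph and is an equality for the single cell. It adapts the local occupancy idea of [8], [9] to successful transmissions, and it has three consequences.

First, in the decoupled model of [4], the single-cell delay bounds the delay of every node on every graph of no larger maximum degree (Theorem 2). For connection-free access, the single cell is then the least favorable regular topology, at every degree and load (Theorem 4).

Second, combined with the Lyapunov function of [10], [11], it gives guarantees without any decoupling assumption. For large $n$, the exact network is stable throughout the single-cell unsaturated region, provided it has $O(n)$ nodes (Theorem 3). Together with a simpler union bound, this yields conditions under which sensing reduces the exact delay on regular graphs (Theorem 5).

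Third, it isolates the role of regularity. On arbitrary graphs, in the decoupled connection-free model, the guarantee disappears and sensing can be pure overhead (Theorem 6).

Section II gives the model and Section III analyzes the channel. Section IV bounds the delay, Section V compares the two protocols, and Section VI concludes. Superscripts $A$ and $C$ refer to Aloha and CSMA.

## II. System Model

Consider $N$ nodes at the vertices of a finite graph $\Gamma$. Adjacent nodes hear and interfere with each other, and other pairs do neither. Let $\mathcal N_i$ consist of node $i$ and its neighbors. Throughout, $|\mathcal N_i|\le n$ for all $i$, where $n\ge2$. The graph is *regular* if $|\mathcal N_i|=n$ for all $i$. The single cell is the complete graph $K_n$.

Each node has an infinite buffer and independent Bernoulli arrivals of rate $\lambda$ per slot, added at the end of the slot. Write $\hat\lambda=n\lambda$.

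### A. Random Access on a Conflict Graph

A node is *free* in a slot if no node of $\mathcal N_i$ still holds the channel from an earlier slot. Each free node with a nonempty queue starts a transmission with probability $q\in(0,1)$, independently. This is constant backoff. Put $z=q/(1-q)$.

The nodes that start in a slot split into connected groups. A group of one node is a success, and its packet leaves the queue. A larger group is a collision. Each group holds the channel for an independent number of slots in $\{1,\dots,B\}$, counting the first. The mean is $b_T$ for a success and $b_F$ for a collision, with $b_T\ge b_F$. Random holding times are allowed so that these means need not be integers.

This covers the four protocols of [4]. In the notation of that paper, CSMA has $b_T=\tau_T^C+1$ and $b_F=\tau_F^C+1$, the extra slot being spent on sensing. Aloha has $b_T=\tau_T^A$ and $b_F=1$.

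### B. Minimum Mean Queueing Delay of Data Packets

*1) Exact Network:* The queues and the remaining holding times form a Markov chain. The network is *stable* if this chain is positive recurrent. By Little's law, its mean delay $T(q)$ is the stationary mean total backlog divided by $N\lambda$. Set $T(q)=\infty$ if it is unstable, and $T_{\min}=\inf_qT(q)$.

*2) Decoupled Model:* As in [4], each queue is replaced by an attempt probability. Node $i$, when free, starts independently with probability $\omega_i\le q$. Put $z_i=\omega_i/(1-\omega_i)$. In the stationary channel, let $\alpha_i$ be the probability that $i$ is free and $p_i$ the probability that its attempt succeeds. Its success rate is $s_i=\omega_i\alpha_ip_i$.

A *steady-state point* is a vector $(\omega_i)$ with $s_i\le\lambda$ for all $i$, and $s_i=\lambda$ whenever $\omega_i<q$. Node $i$ is *saturated* if $\omega_i=q$.

For an unsaturated node, the constant-backoff formulas of [4, Sec. IV] give the service time moments and the delay:

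$$
\begin{gathered}
v_i=(b_F-1)\frac{1-p_i}{p_i},\qquad u_i=\lambda(b_T-1+v_i),\qquad x_i=v_i+\frac{(1-u_i)\omega_i}{q\lambda},\\
\overline D_i=b_T-1+x_i,\qquad M_i=(b_T-1)(b_T-2)+2x_i(x_i+b_T-2)+b_Fv_i,\\
\overline T_i=\overline D_i+\frac{\lambda M_i}{2(1-\lambda\overline D_i)}.
\end{gathered}\tag{1}
$$

Here $M_i$ is the second factorial moment. A saturated node has $\overline T_i=\infty$.

Let $\overline T(q)$ be the supremum of $\overline T_i$ over all nodes and all steady-state points, and let $\overline T_{\min}=\inf_q\overline T(q)$. On $K_n$ this is the minimum delay of [4], before the large-$n$ simplification made there.

### C. Upper-Bound of Sensing Time for Beneficial Sensing

The protocols are compared for connection-free access. Aloha has slot length $\sigma_A$ and $b_T=b_F=1$. CSMA has slot length $\sigma_C=a\sigma_A$ and $b_T=b_F=b=1+1/a$.

The *load* $\Lambda$ is the mean number of packets arriving at $n$ nodes in time $\sigma_A$. Thus $\hat\lambda=\Lambda$ for Aloha and $\hat\lambda=a\Lambda$ for CSMA. Let $\Lambda_{\max}$ be the supremum of the loads with $\overline T_{\min}<\infty$. The delay-optimal and throughput-optimal sensing bounds of $\Gamma$ are

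$$
\tilde\sigma^*(\Gamma)=\sup\{\sigma_C:\sigma_C\overline T^C_{\min}\le\sigma_A\overline T^A_{\min}<\infty\},\qquad
\sigma^*(\Gamma)=\sup\{\sigma_C:\Lambda^C_{\max}\ge\Lambda^A_{\max}\},
$$

with $\sup\emptyset=0$. The first depends on the load.

## III. Channel Modeling

### A. State Characterization of the Channel

Fix the attempt probabilities, and let $S$ be the set of nodes holding the channel in a slot. Call the slot *clear for $i$* if $S\cap\mathcal N_i=\emptyset$, and let $h_i$ be the stationary probability of this event. The following product form is due to Jiang and Walrand [5], who take the collision length to be fixed.

**Lemma 1.** *If $S$ has $k_T$ components of size one and $k_F$ larger components, its stationary probability is proportional to $b_T^{k_T}b_F^{k_F}\prod_{j\in S}z_j$. Moreover, $s_i=z_ih_i$.*

Steady-state points are therefore the solutions of

$$z_i=\min\{z,\lambda/h_i\}\quad\text{for all }i.\tag{2}$$

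At least one exists, by Brouwer's theorem. Define

$$
C(y)=b_T-b_F+(b_F-1)\frac{(1+y)^n-1}{ny},\qquad Z(y)=(1+y)^n+nyC(y).
$$

On $K_n$ with all $z_i=y$, Lemma 1 gives $h_i=1/Z(y)$.

**Theorem 1.** *On any graph, if $0\le z_j\le y$ for all $j\in\mathcal N_i$, where $y>0$, then*

$$1\le(1+y)^nh_i+C(y)\sum_{j\in\mathcal N_i}s_j.\tag{3}$$

*Equality holds on $K_n$ when all $z_j=y$.*

Both results are proved in Appendix A. By (3), a node can be kept silent more than in a single cell only if its neighborhood delivers more packets than a single cell would. A neighborhood cannot deliver more than it receives, and the rest of the paper exploits this.

### B. Unsaturated Region of Transmission Probability

The function $y-\lambda Z(y)$ is strictly concave, and negative at $0$ and at infinity. If it is positive somewhere, it has two roots $z_L<z_S$. Let $\omega_L<\omega_S$ be the corresponding probabilities. The interval $(\omega_L,\omega_S)$ is the single-cell unsaturated region of [4]. For $q$ outside it, or if it is empty, the all-saturated vector is a steady-state point of $K_n$.

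As $n\to\infty$ with $\hat\lambda$ fixed, $Z(G/n)$ tends to

$$Z_\infty(G)=1+b_TG+b_F(e^G-1-G).$$

If $G-\hat\lambda Z_\infty(G)$ is positive somewhere, then $n\omega_L$ and $n\omega_S$ tend to its roots $G_L<G_S$.

## IV. Minimum Mean Queueing Delay of Data Packets

### A. Decoupled Model

**Theorem 2.** *Let $q\in(\omega_L,\omega_S)$. On any graph with $|\mathcal N_i|\le n$, every steady-state point has $\omega_i\le\omega_L$ for all $i$. No node is saturated, and each $\overline T_i$ is at most the delay on $K_n$ with the same $q$ and $\lambda$. Hence $\overline T_{\min}(\Gamma)\le\overline T_{\min}(K_n)$.*

*Proof.* Choose $i$ with $z_i=y=\max_jz_j$. Since all $s_j\le\lambda$, we have $h_i\le\lambda/y$. Then (3) gives

$$1\le\lambda(1+y)^n/y+n\lambda C(y)=\lambda Z(y)/y.$$

So $y\notin(z_L,z_S)$. As $y\le z<z_S$, it follows that $y\le z_L<z$. On $K_n$ all $h_i$ are equal, so the only steady-state point there is $z_i=z_L$.

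Now let $i$ be any node. Its attempt succeeds if no neighbor starts, so $p_i\ge(1-\omega_L)^{n-1}$. Thus $v_i$ and $u_i$ are at most their single-cell values. From (1),

$$1-\lambda\overline D_i=(1-u_i)(1-\omega_i/q),$$

so $\overline D_i$ and $x_i$ are also at most their single-cell values.

The quantity $u_i$ is the probability that $i$ is continuing a transmission of its own. Therefore $\alpha_i\le1-u_i$, and $x_i\ge(1-u_i)/(qp_i\alpha_i)\ge1$. For $x_i\ge1$, the moment $M_i$ is nonnegative and increasing in $x_i$ and $v_i$. The comparison of $\overline T_i$ follows. ∎

On $K_n$ the delay decreases with $q$ on $(\omega_L,\omega_S)$. Letting $q\uparrow\omega_S$ and then $n\to\infty$ in (1) gives

$$\lambda\overline T_{\min}(K_n)\to\frac{G_L}{G_S-G_L}.\tag{4}$$

### B. Exact Network

The next two results make no decoupling assumption. They concern a sequence of graphs indexed by $n$, with $\hat\lambda$ and the holding-time laws fixed.

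**Theorem 3.** *Let $q=G/n$ with $G>0$ fixed. In each case below, if the denominator is positive, the network is stable for all large $n$ and the stated bound holds.*

*(a) For graphs of any size,*

$$\limsup_{n\to\infty}\frac{T(q)}n\le\frac1{G(1-b_T\hat\lambda e^G)-\hat\lambda}.$$

*(b) If $N=O(n)$,*

$$\limsup_{n\to\infty}\frac{T(q)}n\le\frac{e^G}{G-\hat\lambda Z_\infty(G)}.$$

The denominator in (b) is positive exactly when $G\in(G_L,G_S)$. The whole single-cell unsaturated region is thus a region of true stability. The condition $N=O(n)$ describes, for example, a growing population in a bounded area with a fixed radio range. The proof is in Appendix B.

For connection-free Aloha and $\Lambda<1/e$, let $G_L^A<G_S^A$ be the roots of $Ge^{-G}=\Lambda$. Put

$$\theta=G_S^Ae^{-G_L^A}.$$

**Proposition 1.** *For connection-free Aloha on regular graphs of any size and $\Lambda<1/e$,*

$$\liminf_{n\to\infty}\frac{T^A_{\min}}n\ge\frac{G_L^A}{\Lambda(G_S^A-G_L^A)}=\frac1{\theta-\Lambda}.$$

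*For $\Lambda>1/e$ and large $n$, the network is unstable for every $q$.*

The proof is in Appendix C.

## V. Sensing-Free Versus Sensing-Based Random Access

Access is connection-free throughout this section.

### A. Sensing Bounds of Regular Topologies

**Theorem 4 (decoupled model).** *For every $n\ge2$, every regular graph $\Gamma$ and every load,*

$$\tilde\sigma^*(\Gamma)\ge\tilde\sigma^*(K_n),\qquad \sigma^*(\Gamma)\ge\sigma^*(K_n).$$

*With $\Lambda_n=(1-1/n)^{n-1}$,*

$$\sigma^*(K_n)=\big[(1-\Lambda_n/n)^{1-n}-1\big]\sigma_A\to(e^{1/e}-1)\sigma_A.$$

*For each fixed $\Lambda<1/e$ and all large $n$, $\tilde\sigma^*(K_n)\ge(e^{1/e}-1)\sigma_A$. No larger constant works for all such loads.*

*Proof.* For Aloha, $h_i=\prod_{j\in\mathcal N_i}(1+z_j)^{-1}$. If $q\notin(\omega_L,\omega_S)$, the all-saturated vector is a steady-state point of $\Gamma$.

If $q\in(\omega_L,\omega_S)$, Theorem 2 gives $z_i\le z_L$. By (2), $y=\min_iz_i$ satisfies $y\ge\lambda(1+y)^n$, so $y\ge z_L$. Hence Aloha has the same $\overline T(q)$ on every regular graph. Theorem 2, applied to CSMA, now gives both inequalities.

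On $K_n$, Aloha has $\Lambda_{\max}=\Lambda_n$. CSMA can carry the load $\Lambda<1$ exactly when

$$1+a<\max_{y>0}\frac{1+ny/\Lambda}{(1+y)^n}=\frac1\Lambda\Big(\frac{n-1}{n-\Lambda}\Big)^{n-1}.\tag{5}$$

Setting $\Lambda=\Lambda_n$ gives $\sigma^*(K_n)$.

By (4), for large $n$ the protocol with the larger ratio $G_S/G_L$ has the smaller delay. A point $g$ lies in $(G_L^C,G_S^C)$ exactly when $(1+g/\Lambda)e^{-g}>1+a$.

Take $g=cG$, where $c=1-1/e$ and $G\in\{G_L^A,G_S^A\}$. Since $G/\Lambda=e^G$, the left side equals $(1+ce^G)e^{-cG}$. This function has its unique minimum $e^{1/e}$ at $G=1$. For $a\le e^{1/e}-1$, both $cG_L^A$ and $cG_S^A$ therefore lie in $(G_L^C,G_S^C)$, so CSMA has the larger ratio.

Finally, the right side of (5) tends to $e^{\Lambda-1}/\Lambda$. For $a>e^{1/e}-1$, condition (5) thus fails at loads close to $1/e$. ∎

The inequalities can be far from equalities. For the complete bipartite graph, Appendix E shows that $\liminf_{d\to\infty}\sigma^*(K_{d,d})\ge\sigma_A$.

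**Theorem 5 (exact network).** *Consider regular graphs with $n\to\infty$, and fix $a$.*

*(a) For fixed $\Lambda<1/e$, we have $\sigma_CT^C_{\min}<\sigma_AT^A_{\min}$ for all large $n$ in each of these cases:*

1. *$a\le1/6$;*
2. *$a<1$, and $\Lambda$ is below a positive constant depending only on $a$;*
3. *$N=O(n)$ and $a<(e^{\Lambda-1}-\Lambda)/\theta$.*

*(b) If $N=O(n)$ and $a<e^{1/e}-1$, there is a load at which, for all large $n$, CSMA is stable for some $q$ and Aloha is stable for none. If $a>e^{1/e}-1$, the reverse occurs on $K_n$.*

The threshold in case 3 tends to $e^{1/e}-1$ as $\Lambda\uparrow1/e$, so by (b) it is sharp in that limit. The proof is in Appendix D.

### B. Sensing Bounds of Irregular Topologies

Let $\Gamma_{k,K}$ have $k\ge2$ mutually adjacent central nodes, each joined to the same $K$ mutually nonadjacent peripheral nodes.

**Theorem 6 (decoupled model).** *For every $a>0$,*

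$$\inf_\Gamma\frac{\Lambda^C_{\max}(\Gamma)}{\Lambda^A_{\max}(\Gamma)}=\frac1{1+a},$$

*where the infimum is over all finite graphs. If $a>1/(k-1)$ and $K$ is large, then $\sigma^*(\Gamma_{k,K})\le a\sigma_A$. There is then also a load at which Aloha has finite minimum delay and $\tilde\sigma^*(\Gamma_{k,K})\le a\sigma_A$.*

The factor $1/(1+a)$ is what Aloha would lose if the sensing time were simply added to each slot. Sensing never costs more throughput than this, but on suitable graphs it recovers almost none of it. The proof is in Appendix E.

### C. Case Study: Random Access Schemes in 5G Networks

The sensing-based 2-step small data transmission scheme of [4] is modeled there as connection-free CSMA with $\sigma_A=6$ ms and $\sigma_C=0.5$ ms. Here $a=1/12$. By Theorem 5, its delay advantage holds in the exact network, for large $n$, on every regular topology and at every load $\Lambda<1/e$.

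Table I lists the bounds, with $G$ optimized in Theorem 3(a). At these loads the exact gain is at least a factor of 2.7.

**Table I.** Large-$n$ minimum mean delay divided by $n$, in ms.

| Protocol and model | $\Lambda=0.1$ | $\Lambda=0.2$ | $\Lambda=0.3$ |
|---|---|---|---|
| Aloha, exact, any regular graph | ≥ 1.93 | ≥ 3.40 | ≥ 7.57 |
| CSMA, exact, any graph | ≤ 0.65 | ≤ 1.24 | ≤ 2.27 |
| CSMA, decoupled, any graph | ≤ 0.17 | ≤ 0.26 | ≤ 0.40 |

## VI. Conclusion

In the decoupled model with constant backoff and no hidden nodes, the single cell is the worst topology for delay at a given maximum degree. For connection-free access, its sensing bounds are the minimum over all regular topologies, while irregular topologies admit no positive guarantee. For the exact network, the sharp throughput threshold and a delay guarantee at every load below $1/e$ have been obtained for large $n$, under the conditions of Theorem 5.

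It is not proved here that the sharp delay comparison of Theorem 4 holds in the exact network at intermediate loads. Other backoff functions, hidden nodes, and the sensing bounds of connection-based access on graphs also remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*1) Lemma 1:* Distinct groups that hold the channel together are never adjacent, so the groups are the components of $S$. A channel state consists of $S$ and the remaining time $r\ge1$ of each group, counting the current slot. Give it the weight

$$\prod_{j\in S}z_j\prod_{\text{groups}}\Pr\{H\ge r\},$$

where $H$ is the holding time of the group.

To check invariance, fix a state and choose which of its groups are new. The other groups determine the set $\mathcal F$ of free nodes. The groups that ended in the previous slot formed an arbitrary subset of $\mathcal F$, with total weight $\prod_{j\in\mathcal F}(1+z_j)$. This cancels the factor $\prod_{j\in\mathcal F}(1-\omega_j)$ in the probability of the new starts.

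An old group contributes $\Pr\{H\ge r+1\}$ and a new one contributes $\Pr\{H=r\}$. Summing over the choices restores the weight. The stationary law is unique, because the empty state is reachable from every state.

Summing over the remaining times gives the product form. The success rate $s_i$ is the probability that $\{i\}$ is a group with $r=1$, which equals $z_ih_i$. ∎

*2) Theorem 1:* Put $W=\mathcal N_i$, $s_W=\sum_{j\in W}s_j$ and $\eta=b_T-b_F$. Mark each one-node component of $S$ independently with probability $\eta/b_T$. Let $I$ be the set of marked nodes and $U=S\setminus I$. The pair $(I,U)$ has weight

$$\eta^{|I|}\,b_F^{\kappa(U)}\prod_{j\in I\cup U}z_j,$$

where $\kappa(U)$ is the number of components of $U$. Also $\Pr\{j\in I\}=\eta s_j$.

Let $X=|U\cap W|$ and $F(t)=E[t^X;\,I\cap W=\emptyset]$. Then

$$F(0)=h_i,\qquad F(1)\ge1-\eta s_W,\tag{6}$$

and

$$F'(t)=\sum_{j\in W}E[t^{X-1};\,j\in U,\ I\cap W=\emptyset].$$

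In the $j$th term, delete $j$ from $U$. This map is injective and lowers $X$ by one. The old weight is $z_jb_F^{1-c}$ times the new one, where $c$ counts the components of $U\setminus\{j\}$ adjacent to $j$.

If $c\ge1$, this ratio is at most $z_j$. If $c=0$, the ratio is $z_j+(b_F-1)z_j$, and the new configuration is clear for $j$. Hence, for $0\le t\le1$,

$$
F'(t)\le yE[(n-X)t^X;\,I\cap W=\emptyset]+(b_F-1)\sum_{j\in W}z_jh_j
=y\big(nF(t)-tF'(t)\big)+(b_F-1)s_W.
$$

Equivalently,

$$\frac{d}{dt}\frac{F(t)}{(1+yt)^n}\le\frac{(b_F-1)s_W}{(1+yt)^{n+1}}.$$

Integrating over $[0,1]$ gives

$$F(1)\le(1+y)^nF(0)+(b_F-1)\frac{(1+y)^n-1}{ny}\,s_W.$$

With (6), this is (3). On $K_n$ with all $z_j=y$, we have $h_i=1/Z(y)$ and $s_W=ny/Z(y)$, so equality holds. ∎

## Appendix B: Proof of Theorem 3

Give each node an independent coin in each slot, with probability $q$ of heads. A free backlogged node starts when its coin shows heads.

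Fix a block of $m$ slots and any initial state. Let $Q_i$ be the initial queue length of node $i$. Let $J_i$ and $D_i$ be its numbers of arrivals and successes in the block. Constants in $O(\cdot)$ may depend on $m$, but not on the state.

*1) Drift Bound:* Suppose that $A=O(n)$ and $C=O(1)$ are positive, and that for all large $n$

$$A\,ED_i+C\sum_{j\in\mathcal N_i}ED_j\ge m-c\qquad\text{whenever }Q_i>0,\tag{7}$$

with $c$ independent of $m$ and $n$. Define

$$V=\frac A2\sum_iQ_i(Q_i+1)+\frac C2\sum_i\sum_{j\in\mathcal N_i}Q_iQ_j.$$

With $\Delta_i=J_i-D_i$, the change of $V$ over the block is

$$\sum_iQ_i\Big(A\Delta_i+C\sum_{j\in\mathcal N_i}\Delta_j\Big)+\frac A2\sum_i(\Delta_i^2+\Delta_i)+\frac C2\sum_i\sum_{j\in\mathcal N_i}\Delta_i\Delta_j.$$

Each $D_i$ is at most the number of heads of node $i$, and arrivals and coins are independent across nodes. Therefore

$$E[\Delta_i^2+\Delta_i]\le2m\lambda+m^2(\lambda^2+q^2),\qquad \sum_{j\in\mathcal N_i}E|\Delta_i\Delta_j|=O(1/n).$$

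Put $\delta=1-c/m-\lambda(A+nC)$. By (7), the expected change of $V$ is at most

$$-m\delta\sum_iQ_i+N\big(Am\lambda+O(1/n)\big).$$

We use Foster's criterion with its moment bound [15]. If a nonnegative function of an irreducible chain has drift at most $-f+c'$, and $f\ge0$ has finite sublevel sets, then the chain is positive recurrent and the stationary mean of $f$ is at most $c'$.

The states reachable from the empty state form an irreducible aperiodic chain. So if $\delta>0$, the network is stable and

$$T(q)\le(A+O(1))/\delta.\tag{8}$$

It remains to verify (7). A backlogged node succeeds in a slot with conditional probability $z$ times the conditional probability that the slot is clear for it. An initially backlogged node empties during the block with probability at most $mq$. If $Y_i$ counts the slots that are clear for $i$, then

$$ED_i\ge z(EY_i-m^2q)\qquad\text{whenever }Q_i>0.\tag{9}$$

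*2) Part (a):* At most $B$ slots of the block are covered by transmissions that began before it. Every start succeeds with conditional probability at least $(1+z)^{1-n}$ and has mean holding time at most $b_T$. Thus

$$EY_i\ge m-B-b_T(1+z)^{n-1}\sum_{j\in\mathcal N_i}ED_j.$$

With (9), this gives (7) for $A=1/z$, $C=b_T(1+z)^{n-1}$ and $c=B+1$. Let $n\to\infty$ and then $m\to\infty$ in (8).

*3) Part (b):* Let $\mathcal B$ be the set of initially backlogged nodes. Define a frozen channel with the same initial state and coins, in which the nodes of $\mathcal B$ always have packets and the others never do.

The real and frozen channels agree until a node whose backlog status has changed gets heads. The expected number of changed nodes is at most $Nm(\lambda+q)=O(1)$. So the channels agree throughout the block with probability $1-O(1/n)$.

Next, couple the frozen channel to a stationary copy using the same coins. The two coincide after $B$ consecutive slots without heads. Such a run has probability $(1-q)^{BN}$, which is bounded away from zero because $N=O(n)$. The mean coupling time is therefore at most a constant $c_1$ independent of $m$, $n$ and $\mathcal B$.

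Let $h_j$ refer to the stationary frozen channel. By (9), for all large $n$,

$$ED_j\ge z(mh_j-c_1-1),\qquad j\in\mathcal B.$$

Apply Theorem 1 with $z_j=z$ on $\mathcal B$ and $z_j=0$ elsewhere. This gives (7) with $A=(1+z)^n/z$, $C=C(z)$ and $c=(c_1+1)\sup_nZ(z)$, the supremum being over large $n$.

Here $\lambda(A+nC)=\lambda Z(z)/z\to\hat\lambda Z_\infty(G)/G$ and $A/n\to e^G/G$. Let $n\to\infty$ and then $m\to\infty$ in (8). ∎

## Appendix C: Proof of Proposition 1

We first recall a classical argument [14]. Suppose that every node has success rate below $\lambda$ when all nodes are backlogged. By the law of large numbers, from sufficiently long queues there is a positive probability that no queue ever empties. The network is then unstable.

Stability of Aloha therefore requires $nq(1-q)^{n-1}\ge\Lambda$. This proves the claim for $\Lambda>1/e$.

For $\Lambda<1/e$, pass to a sequence of stable networks with $nq\to G\in[G_L^A,G_S^A]$. Suppose that the stationary mean queue length per node converges to $\overline Q<\infty$. By Little's law, it suffices to show that $\overline Q\ge G_L^A/(G-G_L^A)$. We use a finite-horizon mean-field argument of the kind in [13].

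Truncate the buffers at $K$ and start from the empty state. Under common arrivals and coins, Aloha preserves the componentwise order of the queues. The truncated process is therefore stochastically increasing in time and dominated by the stationary original process.

Let $X_k^i(t)$ be the fraction of $\mathcal N_i$ with at least $k$ packets in slot $t$. Let $\xi$ solve

$$\dot\xi_k=\Lambda(\xi_{k-1}-\xi_k)-Ge^{-G\xi_1}(\xi_k-\xi_{k+1}),\qquad1\le k\le K,$$

from zero, with $\xi_0=1$ and $\xi_{K+1}=0$. The conditional mean increment of $X_k^i$ is

$$\frac1n\sum_{j\in\mathcal N_i}\Big[\lambda\mathbf 1\{Q_j=k-1\}-q(1-q)^{nX_1^j-1}\mathbf 1\{Q_j=k\}\Big]+O(n^{-2}).$$

Its conditional variance is $O(n^{-2})$. Put $\varepsilon(t)=\max_iE\|X^i(t)-\xi(t/n)\|_1$. For fixed $t_0$ and $t\le nt_0$,

$$\varepsilon(t)\le o(1)+O(1/n)\sum_{t'<t}\varepsilon(t').$$

Gronwall's inequality gives $\varepsilon(t)\to0$ uniformly on this range.

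By regularity, the average of $X_k^i$ over $i$ is the network-wide fraction. Hence $\xi$ is nondecreasing in time and $\sum_{k=1}^K\xi_k\le\overline Q$. It follows that $\xi$ converges to an equilibrium.

This equilibrium is a geometric law truncated at $K$. Its ratio is $r=\Lambda e^y/G$, where $y=G\xi_1$ satisfies $ye^{-y}=\Lambda(1-\xi_K)$.

Since $\xi_K\le\overline Q/K$, letting $K\to\infty$ gives $\liminf y\ge G_L^A$, and so $\liminf r\ge G_L^A/G$. The mean of the truncated law increases with $r$. For fixed $r<1$ it tends to $r/(1-r)$. Thus $\overline Q\ge G_L^A/(G-G_L^A)$. ∎

## Appendix D: Proof of Theorem 5

*1) Cases 1 and 2:* Measure delay in units of $n\sigma_A$. Theorem 3(a) bounds the CSMA delay by

$$\frac a{G\big(1-(1+a)\Lambda e^G\big)-a\Lambda}.$$

By Proposition 1, it suffices to find $G$ with $a\theta<G(1-(1+a)\Lambda e^G)$. Since $\theta>\Lambda$, this also makes the denominator positive.

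Write $g=G_S^A$ and $p=e^{-G_L^A}$, and take $G=\gamma g$. As $\Lambda=ge^{-g}$, the condition becomes

$$ap<\gamma\big(1-(1+a)ge^{-(1-\gamma)g}\big).\tag{10}$$

For case 2, fix $\gamma\in(a,1)$. As $\Lambda\to0$ we have $g\to\infty$, so (10) holds for all small loads.

For case 1, take $\gamma=1/3$. It is enough to treat $a=1/6$. The inequality $e^x\ge1+x$ at $x=G_L^A$ gives $p\le1-\Lambda$. So (10) follows from

$$\tfrac73ge^{-2g/3}-ge^{-g}<1.$$

With $w=e^{-g/3}$, the left side is $(-w\ln w)\,w(7-3w)$. The tangent to $-w\ln w$ at $e^{-0.6}$ gives $-w\ln w\le(11-8w)/20$. By the arithmetic–geometric mean inequality,

$$w(7-3w)(11-8w)=\frac{36w\,(28-12w)(33-24w)}{432}\le\frac{(61/3)^3}{432}<20.$$

This proves (10).

*2) Case 3:* For CSMA, $aZ_\infty(G)=(1+a)e^G-1$. With $G=1-\Lambda$, Theorem 3(b) bounds the delay by

$$\frac a{e^{\Lambda-1}-(1+a)\Lambda}.$$

Under the stated condition, the denominator is positive and the bound is less than $1/(\theta-\Lambda)$.

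*3) Part (b):* The last bound shows that CSMA is stable for large $n$ whenever $\Lambda<1$ and $1+a<e^{\Lambda-1}/\Lambda$. If $a<e^{1/e}-1$, this includes loads above $1/e$, where Proposition 1 rules out Aloha.

If $a>e^{1/e}-1$, choose $\Lambda<1/e$ with $e^{\Lambda-1}/\Lambda<1+a$. By (5), for large $n$ the saturated CSMA success rate on $K_n$ is below $\lambda$ for every $q$. CSMA is then unstable, by the first paragraph of Appendix C. Aloha is stable by Theorem 3(b) with $G=1$. ∎

## Appendix E: Proof of Theorem 6 and the Bipartite Example

*1) Lower Bound:* Suppose that Aloha with parameters $(\lambda,z)$ has no saturated node at any steady-state point. Its steady-state points are the fixed points of the increasing map

$$\Psi_i(\mathbf y)=\min\Big\{z,\ \lambda\prod_{j\in\mathcal N_i}(1+y_j)\Big\}.$$

Run CSMA with parameters $(\lambda/b,z/b)$. Since $b\sigma_C=(1+a)\sigma_A$, its load is smaller by the factor $1+a$.

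In Lemma 1, adding a node $j$ multiplies the weight by at most $bz_j$. Thus $1/h_i\le\prod_{j\in\mathcal N_i}(1+bz_j)$. At any CSMA steady-state point, $y_i=bz_i$ therefore satisfies $\mathbf y\le\Psi(\mathbf y)$.

Iterating $\Psi$ produces a fixed point above $\mathbf y$. Hence $y_i<z$ for all $i$, and no CSMA node is saturated. So $\Lambda^C_{\max}\ge\Lambda^A_{\max}/(1+a)$.

*2) Upper Bound:* On $\Gamma_{k,K}$, let each node receive $\ell=\beta\ln K/K$ packets per time $\sigma_A$.

For Aloha, take $\beta<1$ and $z=1/\ln K$. At any steady-state point, a peripheral node has $z_j\le\ell(1+z)^{k+1}$. A central node then has

$$z_i\le\ell(1+z)^k\exp\big(K\ell(1+z)^{k+1}\big)=O(K^{\beta-1}\ln K).$$

Both bounds are below $z$ for large $K$, so Aloha carries this load.

For CSMA, suppose that a steady-state point has no saturated node. Let $\Xi$ be the sum of the weights in Lemma 1. Every peripheral node has $z_j\ge a\ell$. Every central node has $h_i=1/\Xi$, so $z_i=a\ell\,\Xi$.

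Counting only the subsets of the periphery, or only the set of all central nodes, gives

$$\Xi\ge\big(1+(1+a)\ell\big)^K,\qquad\Xi\ge(a\ell\,\Xi)^k.$$

Therefore

$$(k-1)K\ln\big(1+(1+a)\ell\big)\le k\ln\frac1{a\ell}.\tag{11}$$

For large $K$, (11) fails if $\beta(1+a)>k/(k-1)$. It then also fails for all larger $a$ and $\ell$. Thus

$$\limsup_{K\to\infty}\frac{\Lambda^C_{\max}}{\Lambda^A_{\max}}\le\frac k{(k-1)(1+a)}.$$

Letting $k\to\infty$ gives the infimum. If $a>1/(k-1)$, we may choose $\beta<1$ with $\beta(1+a)>k/(k-1)$. Aloha carries this load, and a slightly larger one. CSMA cannot carry it with any sensing time of at least $a\sigma_A$. Both claims about the sensing bounds follow. ∎

*3) Complete Bipartite Graphs:* On $K_{d,d}$, let $a<1$, so that $b>2$, and take $z=b-2$. Let $P_1$ and $P_2$ be the products of $1+bz_j$ over the two sides. A node on the first side has

$$s_i=\frac{z_i}{1+bz_i}\cdot\frac{P_1}{\Xi}.$$

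The first factor increases with $z_i$. So if one node on that side is saturated, all of them are, and $P_1=(1+bz)^d\ge P_2$.

Since $(1+z)^2=1+bz$, we then have

$$\Xi\le P_1+P_2+b(1+z)^{2d}\le(b+2)P_1.$$

Saturation thus forces $\lambda\ge(b-2)/\big((b-1)^2(b+2)\big)$, a constant independent of $d$. Aloha carries less than $1/d$ packets per node per slot. Hence $\sigma^*(K_{d,d})\ge a\sigma_A$ for all large $d$. ∎
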